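# A Short Proof of the Zhang–Tapia–Potra Superlinear Convergence Theorem for Interior Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Tapia and Potra proved a superlinear convergence theorem for a damped Newton interior point method on a class of problems that includes linear programs, quadratic programs and linear complementarity problems. They assume that the iterates converge to a strictly complementary point, that the centering parameter tends to zero, that the fraction of the step to the boundary tends to one, that a centrality measure stays bounded, and that the search directions satisfy a certain inequality. They conclude that the residual converges to zero Q-superlinearly in every component. We prove this in a few lines by examining only the variable that limits the step. The proof does not use the inequality on the directions. If the centrality bound is also dropped, the same argument still gives Q-superlinear convergence in norm.

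**Keywords:** Interior point algorithms, damped Newton method, step-length, strict complementarity, Q-superlinear convergence.

## 1 Introduction

Given $M,N\in\mathbf R^{n\times n}$ and $h\in\mathbf R^n$, we study the problem

$$F(x,y)=\begin{pmatrix}Mx+Ny-h\\ XYe\end{pmatrix}=0,\qquad (x,y)\ge 0,\tag{1.1}$$

where $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e=(1,\dots,1)^T$. The choice $N=-I$ gives the linear complementarity problem. The first-order conditions of linear and quadratic programs in standard form also take the form (1.1) once the equality multipliers are eliminated [10, Section 1].

Extending work of Zhang, Tapia and Dennis [9] on linear programming, Zhang, Tapia and Potra [10, Theorem 3.1] gave conditions under which a primal-dual interior point method for (1.1) converges Q-superlinearly, even if the Jacobian is singular at the limit. Their main task is to show that the step-length tends to one. They derive an identity for weighted norms of the search direction and combine it with an assumed inequality to bound the scaled direction. This bounds the step-length away from zero, which lets them find the limit of each scaled component and, finally, the limit of the step-length.

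We show that no estimate of the search direction is needed. In each complementary pair, one variable has a positive limit, so the ratio of its successive values tends to one. A step shorter than one nearly annihilates some variable, whose ratio is then close to zero. But the Newton equation says that the two ratios of a pair add up to at least two minus the step-length. Hence the step-length is close to one.

Ratios of successive iterates were used by Tapia [4] and in [9, 10], and were studied as indicators of zero variables by El-Bakry, Tapia and Zhang [2]. Estimating the step-length from the linearized complementarity equation is familiar from the local analyses of El-Bakry, Tapia, Tsuchiya and Zhang [1] and Yamashita and Yabe [6]. There a nonsingular Jacobian makes the full Newton step small. We use only the step actually taken, which is small because the iterates converge. We have not found this shortcut, or the resulting removal of hypotheses from [10], in the literature.

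Other work addresses the assumption that the iterates converge: see Zhang and Tapia [8] and Tapia, Zhang and Ye [5] for linear programming, and Ye and Anstreicher [7] for a predictor-corrector method on monotone complementarity problems. We keep that assumption, as [10] does. None of the cited results is used in our proofs.

We write $[v]_i$ for the $i$-th component of $v$ and $\min(v)$ for its smallest component. Section 2 states the algorithm, Section 3 proves the theorem and a refinement, and Section 4 contains concluding remarks.

## 2 Algorithm

The method of [10] is as follows.

**Algorithm 1.** *Start from any $(x_0,y_0)>0$. For $k=0,1,2,\dots$:*

1. *Select $\sigma_k\in[0,1)$ and $\tau_k\in(0,1)$, and put $\mu_k=\sigma_kx_k^Ty_k/n$.*
2. *Find $(\Delta x_k,\Delta y_k)$ from the perturbed Newton equations*
$$M\Delta x_k+N\Delta y_k=h-Mx_k-Ny_k,\qquad Y_k\Delta x_k+X_k\Delta y_k=\mu_ke-X_kY_ke.\tag{2.1}$$
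3. *Let $\alpha_k$ be the largest $\alpha\in(0,1]$ such that*
$$x_k+\alpha\Delta x_k\ge(1-\tau_k)x_k\quad\text{and}\quad y_k+\alpha\Delta y_k\ge(1-\tau_k)y_k.$$
4. *Put $(x_{k+1},y_{k+1})=(x_k,y_k)+\alpha_k(\Delta x_k,\Delta y_k)$.*

Step 3 is the rule

$$\alpha_k=\min\left(1,\ \frac{-\tau_k}{\min(X_k^{-1}\Delta x_k)},\ \frac{-\tau_k}{\min(Y_k^{-1}\Delta y_k)}\right)$$

of [10], with the usual understanding that a quotient is omitted unless its denominator is negative. All iterates are positive, but they need not satisfy $Mx+Ny=h$. Like [10, Theorem 3.1], our results concern a given infinite sequence generated by the algorithm, so (2.1) is taken to be solvable at each iteration.

Define

$$w_{k,i}=\frac{\mu_k}{[x_k]_i[y_k]_i}\ge0,\qquad \eta_k=\frac{x_k^Ty_k/n}{\min(X_kY_ke)},$$

so that $\max_i w_{k,i}=\sigma_k\eta_k$. We need three immediate properties of the algorithm. The first equation of (2.1) gives

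$$Mx_{k+1}+Ny_{k+1}-h=(1-\alpha_k)(Mx_k+Ny_k-h).\tag{2.2}$$

Dividing row $i$ of the second equation by $[x_k]_i[y_k]_i$ and using Step 4 gives

$$\frac{[x_{k+1}]_i}{[x_k]_i}+\frac{[y_{k+1}]_i}{[y_k]_i}=2-\alpha_k+\alpha_kw_{k,i}.\tag{2.3}$$

Finally, the maximality in Step 3 gives:

$$\text{if }\alpha_k<1,\text{ then one of the }2n\text{ ratios in (2.3) equals }1-\tau_k.\tag{2.4}$$

## 3 Superlinear Convergence

We say that a vector sequence $\{v_k\}$ converges to zero *component-wise Q-superlinearly* if there are numbers $c_k\to0$ with $|[v_{k+1}]_j|\le c_k|[v_k]_j|$ for all $j$ and $k$. As in [10], this allows a component to vanish from some iteration on.

**Theorem 3.1.** *Suppose that Algorithm 1 generates a sequence $(x_k,y_k)\to(x_*,y_*)$ and that*

*(i) strict complementarity holds, that is, $x_*+y_*>0$;*

*(ii) $\{\eta_k\}$ is bounded;*

*(iii) $\tau_k\to1$ and $\sigma_k\to0$.*

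*Then $(x_*,y_*)$ solves (1.1), and $\{F(x_k,y_k)\}$ converges to zero component-wise Q-superlinearly. Moreover, in every norm,*

$$\lim_{k\to\infty}\frac{\|F(x_{k+1},y_{k+1})\|}{\|F(x_k,y_k)\|}=0.\tag{3.1}$$

This is Theorem 3.1 of [10] with one hypothesis removed. That theorem also assumes:

(iv) for some $\rho\in[0,1)$ and all large $k$,
$$\Delta x_k^T\Delta y_k\ge-\frac\rho2\left(\Delta x_k^TX_k^{-1}Y_k\Delta x_k+\Delta y_k^TX_kY_k^{-1}\Delta y_k\right).$$

For the proof, use (i) to choose in each pair $([x]_i,[y]_i)$ one variable whose limit is positive. Let $s_{k,i}$ be the ratio in (2.3) that belongs to the chosen variable, and let $r_{k,i}$ be the other ratio. Then

$$s_{k,i}\to1\qquad\text{and}\qquad r_{k,i}+s_{k,i}=2-\alpha_k+\alpha_kw_{k,i}.\tag{3.2}$$

**Lemma 3.1.** *If $(x_k,y_k)\to(x_*,y_*)$, (i) holds and $\tau_k\to1$, then $\alpha_k\to1$.*

**Proof:** For large $k$, every $s_{k,i}$ exceeds $1-\tau_k$. For such $k$, (2.4) shows that either $\alpha_k=1$ or $r_{k,i}=1-\tau_k$ for some $i$. In the second case, (3.2) and $w_{k,i}\ge0$ give $1-\alpha_k\le s_{k,i}-\tau_k$. In both cases,

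$$0\le1-\alpha_k\le\max_i|s_{k,i}-\tau_k|,$$

and the right-hand side tends to zero. □

**Proof of Theorem 3.1:** By (ii) and (iii), $0\le w_{k,i}\le\sigma_k\eta_k\to0$. Since $\alpha_k\to1$, (3.2) yields $r_{k,i}\to0$. Iteration $k$ multiplies each of the first $n$ components of $F$ by $1-\alpha_k$, by (2.2), and it multiplies $[XYe]_i$ by $r_{k,i}s_{k,i}$. All these factors tend to zero, which is the component-wise assertion.

Summing absolute values gives (3.1) in the $\ell_1$-norm, and hence in every norm by equivalence of norms. (The denominator is nonzero because $X_kY_ke>0$.) In particular $F(x_k,y_k)\to0$, so by continuity the nonnegative pair $(x_*,y_*)$ solves (1.1). □

Identity (2.3), the limit $s_{k,i}\to1$, and the passage from $\alpha_k\to1$ to the conclusion all appear in [10], where the underlying idea is attributed to [4]. What is new is the proof of Lemma 3.1, which replaces the norm estimates of [10] by the single observation (2.4).

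It also follows that (iv) is a consequence of the other hypotheses. The two numbers $p=[\Delta x_k]_i/[x_k]_i$ and $q=[\Delta y_k]_i/[y_k]_i$ are, in some order, $(s_{k,i}-1)/\alpha_k\to0$ and $(r_{k,i}-1)/\alpha_k\to-1$. For any $\rho\in(0,1)$, therefore, $pq+\frac\rho2(p^2+q^2)$ is eventually positive. Multiplying by $[x_k]_i[y_k]_i$ and summing over $i$ gives (iv).

The applications in [10, Theorem 3.2] to linear complementarity problems and to linear and quadratic programs are special cases of Theorem 3.1. In [10], (iv) is verified for them using positive semi-definiteness and the feasibility of some iterate. That verification, and the feasibility assumption, can now be omitted. Semi-definiteness remains useful as a guarantee that the iterates exist [10, Corollary 2.1].

The authors of [10] raise the concern that (ii) might conflict with (iii). Since Lemma 3.1 does not use (ii), we can determine the role of this assumption exactly.

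**Theorem 3.2.** *Suppose that Algorithm 1 generates a sequence $(x_k,y_k)\to(x_*,y_*)$ with $x_*+y_*>0$, and that $\tau_k\to1$. Then:*

1. *$x_{k+1}^Ty_{k+1}/x_k^Ty_k=\sigma_k+o(1)$.*
2. *If $\sigma_k\to0$, then $(x_*,y_*)$ solves (1.1) and (3.1) holds in every norm.*
3. *$\{F(x_k,y_k)\}$ converges to zero component-wise Q-superlinearly if and only if $\sigma_k\eta_k\to0$.*

**Proof:** Put $a_{k,i}=s_{k,i}(2-\alpha_k-s_{k,i})$ and $b_{k,i}=\alpha_ks_{k,i}$. By (3.2) and Lemma 3.1, we have $a_{k,i}\to0$, $b_{k,i}\to1$ and

$$\frac{[x_{k+1}]_i[y_{k+1}]_i}{[x_k]_i[y_k]_i}=r_{k,i}s_{k,i}=a_{k,i}+b_{k,i}w_{k,i}.\tag{3.3}$$

Multiply by $[x_k]_i[y_k]_i/x_k^Ty_k$ and sum over $i$ to obtain

$$\frac{x_{k+1}^Ty_{k+1}}{x_k^Ty_k}=\sum_i a_{k,i}\frac{[x_k]_i[y_k]_i}{x_k^Ty_k}+\frac{\sigma_k}{n}\sum_i b_{k,i}=o(1)+\sigma_k(1+o(1)).$$

As $0\le\sigma_k<1$, this proves assertion 1.

Next, $\|F(x_k,y_k)\|_1=\|Mx_k+Ny_k-h\|_1+x_k^Ty_k$. Iteration $k$ multiplies the first term by $1-\alpha_k\to0$ and the second by $\sigma_k+o(1)$. If $\sigma_k\to0$, this gives (3.1) in the $\ell_1$-norm, and assertion 2 follows as in Theorem 3.1.

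Finally, the first $n$ components of $F$ converge Q-superlinearly by (2.2) and Lemma 3.1. By (3.3), the last $n$ components all do so exactly when $w_{k,i}\to0$ for every $i$. Since $\max_iw_{k,i}=\sigma_k\eta_k$, this is assertion 3. □

## 4 Concluding Remarks

The theorem of Zhang, Tapia and Potra follows from the three elementary properties (2.2)–(2.4). For iterates converging to a strictly complementary point, $\tau_k\to1$ alone forces the step-length to one. Adding $\sigma_k\to0$ gives Q-superlinear convergence of the residual in norm, and $\sigma_k\eta_k\to0$ is the exact condition for the component-wise statement.

Strict complementarity cannot simply be dropped, as is well known [3, 7]. For example, take $n=1$, $M=1$, $N=-1$, $h=0$ and $x_0=y_0=1$, with $\tau_k\ge1/2$ and (iii) in force. Then $\eta_k=\alpha_k=1$ and $x_{k+1}=y_{k+1}=\frac12(1+\sigma_k)x_k$. The iterates converge to $(0,0)$, and the ratio in (3.1) tends to $1/4$.
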